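# A Lower Bound of 5/3 for Online Maximum Flow Time in Proportionate Flow Shops of Batching Machines with Two or More Stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online minimization of the maximum flow time in a proportionate flexible flow shop of batching machines (PFFB). For one stage, the best deterministic competitive ratio is the golden ratio $\varphi\approx1.618$. For two or more stages, Hertrich et al. left a gap between $\varphi$ and $2$. We show that the golden ratio is out of reach: already for two stages with one machine each, no algorithm is better than $5/3$-competitive. This remains true if the algorithm is randomized, has any fixed lookahead, and knows the optimal value. The bound is tight for two-machine shops whose first processing time is at most the second, and for all two-stage shops if the optimal value is known. For general shops with $s$ stages, we give a deterministic online algorithm whose ratio is $\sqrt3$ for $s=2$ and less than $2$ for every fixed $s$. If the optimal value is known, the ratio $9/5$ is attainable for any number of stages.

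## 1 Introduction

Individualized medicaments are made to order, on production lines whose machines can work on several orders at once. The operator does not know future orders and must keep deciding whether to start a partly filled machine or to wait. Hertrich, Weiß, Ackermann, Heydrich, and Krumke (2022) introduced an online scheduling model for this situation. We consider their model with the objective of minimizing the longest time that any order spends in the system.

Formally, *jobs* $J_1,\dots,J_n$ with *release dates* $0\le r_1\le\dots\le r_n$ pass through *stages* $S_1,\dots,S_s$ in this order. Stage $S_i$ has $m_i$ identical machines. Each of them processes one *batch* of at most $b_i$ jobs at a time. The jobs of a batch start together and finish together $p_i>0$ time units later. If $c_{ij}$ is the completion time of $J_j$ at $S_i$, the objective is $F_{\max}=\max_j(c_{sj}-r_j)$. In three-field notation, the problem is
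$$FFs\mid r_j,\ p_{ij}=p_i,\ p\text{-batch},\ b_i\mid F_{\max}.$$
Such a shop is called a *PFFB*, and a *PFB* if every stage has a single machine.

An *online* algorithm knows the shop, but learns of a job only at its release date. With *lookahead* $\Lambda$, it learns of each job $\Lambda$ time units earlier. It is *$\rho$-competitive* if its (expected) objective value is at most $\rho$ times the optimum on every instance.

Throughout, let $P_i=p_1+\dots+p_i$ and $P=P_s$. We describe schedules by their *shifted times* $x_{ij}=c_{ij}-P_i$. Thus $J_j$ starts at $S_i$ at the actual time $x_{ij}+P_{i-1}$, where $P_0=0$. The release and precedence constraints become
$$r_j\le x_{1j}\le x_{2j}\le\dots\le x_{sj},$$
and the shifted times of two batches on one machine of $S_i$ differ by at least $p_i$. We call $x_{sj}-r_j$ the *delay* of $J_j$ and write $D^*$ for the smallest possible maximum delay. The optimal value of $F_{\max}$ is then $P+D^*$.

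The following example shows the effect on which our lower bound rests.

**Example 1.** Consider a PFB with $p_1=4$, $b_1=2$, $p_2=5$, and $b_2=3$. Two jobs are released at each of the times $0,4,8,\dots$ and started at once. If the second machine keeps these pairs, it starts them at times $4,9,14,\dots$, and the delays $0,1,2,\dots$ grow without bound. To catch up, it must occasionally regroup the jobs. For instance, it can process the first six jobs in two full batches at times $8$ and $13$. This saves one time unit, but causes delays of up to $5$. An offline scheduler can regroup when such delays do no harm. An online scheduler does not know when that is.

### 1.1 Our Results

Table 1 summarizes the results. In it,
$$\rho_s=1+\frac{\sqrt{s^2+4s}-s}{2}<2 .$$

| shops | optimum known | lower bound | upper bound | reference for upper bound |
|---|---|---|---|---|
| PFFB, $s=1$ | no | $\varphi$ | $\varphi$ | Jiao et al. (2014) |
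| PFB, $s=2$, $p_1\le p_2$ | no | **5/3** | **5/3** | Theorem 13 |
| PFFB, $s=2$ | no | **5/3** | $\sqrt3\approx1.732$ | Corollary 9 |
| PFFB, $s\ge3$ | no | **5/3** | $\rho_s$ | Corollary 9 |
| PFFB, $s=2$ | yes | **5/3** | **5/3** | Theorem 16 |
| PFFB, $s\ge3$ | yes | **5/3** | $\min\{2-\frac1{s+1},\frac95\}$ | Theorem 16 |

*Table 1. Bounds on the deterministic competitive ratio for $F_{\max}$. The first row is due to Jiao et al. (2014). All other lower bounds are Theorem 4. In rows two to four, the previous bounds were $\varphi$ and $2$.*

Our main result is the lower bound of $5/3$ for every $s\ge2$. The previous bound was inherited from the one-stage problem. Ours makes the algorithm lose almost a full processing time at each of two stages, and it shows that two stages are strictly harder than one. It holds for randomized algorithms that know the optimal value and have a lookahead of any fixed multiple of $P$.

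The upper bounds limit how much further this can be pushed. The value $5/3$ is exact in two settings, and for general two-stage shops the gap shrinks from $[1.618,2]$ to $[1.666,1.733]$. We do not determine the exact ratio for general shops.

### 1.2 Overview of this Paper

Section 2 discusses earlier work, and Section 3 proves the lower bound. Section 4 analyzes a waiting rule for a single stage. We apply it to general shops in Section 5 and to two machines in Section 6. Section 7 treats algorithms that know the optimum, and Section 8 lists open questions.

## 2 Literature

The closest work is that of Hertrich et al. (2022). They prove that their Never-Wait algorithm, which starts a batch whenever it can, is $2$-competitive for maximum flow time and three other objectives. For makespan and total completion time, they achieve the optimal ratio $\varphi$ with two stages. For maximum flow time, they ask for a larger lower bound or a better algorithm, already for two stages. We provide both, and we are not aware of earlier progress on either. The offline PFB problem with a fixed number of stages can be solved by the dynamic program of Hertrich et al. (2020).

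For one stage, Jiao et al. (2014) show that the optimal deterministic ratio is $\varphi$. Unbounded batches were considered by Li and Yuan (2011). Postponing a partly filled batch is the standard tool in this area; see also Zhang et al. (2003). Our waiting rule is a version of this idea that can be chained over several stages.

Christou et al. (2026) study total flow time on a single batching machine with lookahead. In their lower bound, the machine is kept fully loaded so that an early mistake can never be repaired. We use the same principle at our first stage. The new ingredient is a second stage that forces a further loss without increasing the optimum by more than a negligible amount.

The assumption that the optimal value is known is familiar from bin stretching (Azar and Regev 2001). The argument in Section 7 that compares an arrival rate with a service rate is in the spirit of network calculus (Cruz 1991).

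## 3 Lower Bound for the Competitive Ratio

Fix integers $s\ge2$, $\Lambda\ge0$, and $N\ge2$, and set
$$u=\Lambda+5,\qquad b=Nu,\qquad \eta=\frac1{Nb}.$$
We use the PFB with
$$p_1=1,\quad b_1=b,\qquad p_2=1+\eta,\quad b_2=b+1 .$$
Any further stage has processing time $\eta/s$ and capacity $b+1$. Hence $2<P\le2+2\eta$.

We define a finite family $\mathcal F$ of instances $I(\sigma,K)$, where
$$\sigma\in\Big\{0,\frac1N,\dots,\frac{N-1}N\Big\},\qquad K\in\{K_0,\dots,K_0+Nb\},\qquad K_0=b+\Lambda+2 .$$
Let $\tau=\sigma+1/N$. The instance has $n=b(\tau+K)$ jobs. The first $b\tau$ jobs form a group $G_0$, and the others form consecutive groups $G_1,\dots,G_K$ of $b$ jobs each. They are released as follows.

- The jobs of $G_0,\dots,G_{\Lambda+1}$ are released $u$ at a time, at times $\frac1N,\frac2N,\dots,\tau+\Lambda+1$. For these groups, the release dates of $G_i$ lie in $(\tau+i-1,\tau+i]$.
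- For $\Lambda+2\le i<K$, all of $G_i$ is released at time $\tau+i$.
- The last group $G_K$ is released one time unit early, at time $\tau+K-1$.

The initial stream hides $\sigma$ until the first machine is committed, and this machine then has no spare capacity. The periodic part hides $K$ and forces the second machine to regroup, as in Example 1. The last group arrives just after the algorithm has begun to regroup. The offline schedule, by contrast, finishes regrouping with this group.

**Lemma 2.** *Every instance in $\mathcal F$ has $D^*\le1+2/N$.*

*Proof.* At $S_1$, start each group $G_i$ as one batch at time $\tau+i$. Let $g=K-b$, so that $\Lambda+2\le g\le\Lambda+2+Nb$.

At $S_2$, process each $G_i$ with $i<g$ as one batch at shifted time $\tau+i(1+\eta)$. For $i\le\Lambda+1$, this exceeds the release dates by at most $1+(\Lambda+1)\eta$. For the other $i<g$, it exceeds them by $i\eta\le1+(\Lambda+1)\eta$. The machine becomes free at shifted time
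$$\tau+g(1+\eta)\le\tau+g+1+(\Lambda+2)\eta .$$

The groups $G_g,\dots,G_K$ contain $b(b+1)$ jobs. Divide them, in order, into $b$ batches of size $b+1$. Process the $h$-th of these batches at shifted time
$$\tau+g+h+(h+\Lambda+1)\eta,\qquad h=1,\dots,b .$$
These times are $1+\eta$ apart, and the machine is free at the first one. Among the regrouped jobs, batch $h$ occupies positions $(h-1)b+h$ to $hb+h$. It is therefore contained in $G_{g+h-1}\cup G_{g+h}$. Its jobs satisfy $x_{1j}\le\tau+g+h$, so the batch is feasible. They also satisfy $r_j\ge\tau+g+h-1$, including the jobs of $G_K$, which all lie in batch $b$. Thus
$$x_{2j}-r_j\le1+(b+\Lambda+1)\eta\le1+2/N .$$
All batches of $S_2$ can pass through the remaining stages without waiting. ∎

**Lemma 3.** *For every deterministic algorithm with lookahead $\Lambda$, there is an instance in $\mathcal F$ on which some job has delay at least $3-1/N$.*

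*Proof.* We first choose $\sigma$. All instances in $\mathcal F$ have the same releases up to time $\Lambda+1$. Hence the algorithm behaves identically on all of them before time $1$.

**Case 1:** It starts a batch at $S_1$ at a time $t_0<1$. Let $\sigma=\lfloor Nt_0\rfloor/N$. The batch has at most $u\lfloor Nt_0\rfloor=b\sigma$ jobs, and the next batch starts no earlier than $t_0+1\ge\sigma+1$.

**Case 2:** It starts no batch before time $1$. Let $\sigma=0$.

In both cases, at most $b\sigma$ jobs start at $S_1$ before time $\sigma+1$. Consider the windows $W_k=[\sigma+k,\sigma+k+1)$. Each contains the shifted time of at most one batch of $S_1$ and at most one batch of $S_2$. Consequently, on every instance $I(\sigma,K)$,
$$\big|\{j: x_{1j}<\sigma+k\}\big|\le b(\sigma+k-1)\qquad\text{for all integers }k\ge1. \tag{1}$$

Next we choose $K$. Run the algorithm on $I(\sigma,K_0+Nb)$, and consider the $Nb+1$ consecutive windows $W_{K-\Lambda-3}$ with $K_0\le K\le K_0+Nb$. Suppose each contains the shifted time of a batch of $S_2$. Then the first and last of these times differ by at least $Nb(1+\eta)=Nb+1$. This is impossible in a half-open interval of length $Nb+1$. So we can fix $K$ such that $W_k$, with $k=K-\Lambda-3$, contains no such time.

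The instances $I(\sigma,K)$ and $I(\sigma,K_0+Nb)$ have the same releases before time $\tau+K-1>\sigma+k+2+\Lambda$. The algorithm therefore treats them identically before the actual time $\sigma+k+2$, which is the shifted time $\sigma+k+1$ at $S_2$. Hence, on $I(\sigma,K)$ too, no batch of $S_2$ has its shifted time in $W_k$.

We now count the jobs of $I(\sigma,K)$ with $x_{2j}<\sigma+K+2$. A job with $x_{2j}<\sigma+k+1$ satisfies $x_{1j}\le x_{2j}<\sigma+k$, so (1) applies to it. Each of the $\Lambda+4$ windows $W_{k+1},\dots,W_{K+1}$ contributes at most $b+1$ further jobs. The total is at most
$$b(\sigma+k-1)+(\Lambda+4)(b+1)=b(\sigma+K)+u-1=n-1 .$$
Thus some job has $x_{2j}\ge\sigma+K+2$. Since $r_j\le\tau+K-1$, its delay is at least $3-1/N$. ∎

Because $\mathcal F$ is finite and the objective is a maximum, we can repeat the construction to defeat randomization as well.

**Theorem 4.** *Let $s\ge2$ and $c\ge0$. No deterministic or randomized online algorithm for minimizing the maximum flow time in $s$-stage PFBs with $p_1\le p_2$ has a competitive ratio less than $5/3$. This holds even if the algorithm has lookahead $cP$ and knows the optimal value in advance.*

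*Proof.* Use the shop above with $\Lambda=\lceil3c\rceil\ge cP$. Let $I_0\in\mathcal F$ have the largest optimal value. Draw $I_1,\dots,I_R$ from $\mathcal F$ independently and uniformly at random. Let $Z$ exceed all release dates in $\mathcal F$ by $\Lambda+10$. Form one instance from the blocks $I_0,\dots,I_R$, where the release dates of $I_t$ are increased by $tZ$.

By Lemma 2, optimal schedules for different blocks do not overlap. So the optimal value always equals that of $I_0$. It is at most $P+1+2/N$, and it reveals nothing about the random choices.

Let $E_t$ be the event that some job of block $t$ has delay at least $3-1/N$. This event is decided before block $t+1$ becomes visible. Fix the random bits of the algorithm and the blocks preceding block $t$. Its treatment of the jobs of block $t$ is then a deterministic algorithm with lookahead $\Lambda$. By Lemma 3, the conditional probability of $E_t$ is at least $1/|\mathcal F|$.

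Hence at least one of $E_1,\dots,E_R$ occurs with probability at least $1-(1-1/|\mathcal F|)^R$. By averaging, there is a fixed choice of blocks on which the expected objective value, divided by the optimum, is at least
$$\Big(1-\big(1-1/|\mathcal F|\big)^R\Big)\cdot\frac{P+3-1/N}{P+1+2/N}.$$
Let first $R$ and then $N$ tend to infinity. Since $P\to2$, this expression tends to $5/3$. ∎

## 4 A Waiting Rule for a Single Stage

Hertrich et al. (2022, Section 4) prove that some schedule minimizing $F_{\max}$ satisfies $x_{i1}\le\dots\le x_{in}$ at every stage. By exchanging jobs between batches that start simultaneously, we may also assume that every batch consists of consecutive jobs. We call such a schedule *ordered*.

Consider one stage with $m$ machines, capacity $b$, and processing time $p$. Let $a_1\le\dots\le a_n$ be the shifted times at which the jobs arrive there. Thus $a_j=r_j$ at $S_1$, and $a_j=x_{i-1,j}$ at $S_i$ for $i>1$.

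**Definition 5.** The *waiting rule with threshold $T$* forms batches $B_1,B_2,\dots$ and assigns them to the machines cyclically. Let $f_k$ be the index of the first job not in $B_1,\dots,B_{k-1}$. Batch $B_k$ gets the shifted time
$$z_k=\max\{r_{f_k}+T,\ a_{f_k},\ z_{k-m}+p\}, \tag{2}$$
where the last term is omitted for $k\le m$. It consists of the first $b$ remaining jobs with $a_j\le z_k$, or of all such jobs if there are fewer.

The rule works online. By induction, $z_1\le z_2\le\cdots$, so the jobs leave the stage in order.

The next lemma gives two guarantees. Part (a) adapts the analysis of Never-Wait by Hertrich et al. (2022).

**Lemma 6.** *Let $o_j$ be the shifted times at this stage in an ordered reference schedule with maximum delay at most $D$. Suppose that $\ell\ge0$ and $a_j\le o_j+\ell$ for all $j$. Let $x_j$ be the shifted times produced by the waiting rule.*

*(a) If $T\le\ell+p$, then $x_j\le o_j+\ell+p$ for all $j$.*

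*(b) If $T\ge\ell+D$, then the jobs $J_{f_1},J_{f_2},\dots$ lie in pairwise different batches of the reference schedule, and $x_j\le o_j+T$ for all $j$.*

*Proof.* We have $r_j\le o_j\le r_j+D$. Since the $o_j$ are nondecreasing, it suffices to prove the bounds for $j=f_k$, which we do by induction on $k$. In both parts, the first two terms of (2) satisfy the claimed bound. It remains to bound $z_{k-m}+p$ for $k>m$. Note that among any $m+1$ reference batches two share a machine, so the earliest and the latest are at least $p$ apart.

(a) Suppose first that $B_{k-m},\dots,B_{k-1}$ are all full. Then $f_k=f_{k-m}+mb$, so the jobs from $J_{f_{k-m}}$ to $J_{f_k}$ meet at least $m+1$ reference batches. Hence $o_{f_k}\ge o_{f_{k-m}}+p$, and induction gives the bound.

Otherwise, some $B_h$ with $k-m\le h<k$ is not full. Then $a_{f_k}>z_h\ge z_{k-m}$, and so $z_{k-m}+p<o_{f_k}+\ell+p$.

(b) Suppose $J_{f_h}$ and $J_{f_{h+1}}$ share a reference batch. Then $f_{h+1}-f_h<b$, so $B_h$ is not full. It follows that
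$$a_{f_{h+1}}>z_h\ge r_{f_h}+D+\ell\ge o_{f_h}+\ell=o_{f_{h+1}}+\ell,$$
a contradiction. As reference batches consist of consecutive jobs, the first claim follows. It implies $o_{f_k}\ge o_{f_{k-m}}+p$, and induction gives $z_{k-m}+p\le o_{f_k}+T$. ∎

## 5 The Threshold Algorithm

We now choose the thresholds so that the guarantee of Never-Wait is preserved on all instances and improved when the optimal delay is small.

**Definition 7.** The *Threshold algorithm* with parameter $L\ge0$ schedules each stage $S_i$ by the waiting rule with threshold
$$T_i=\sum_{h=1}^i\min\{L,p_h\}.$$

**Theorem 8.** *The maximum delay of the Threshold algorithm is at most $D^*+P$. If $D^*\le L$, it is at most $D^*+T_s$.*

*Proof.* Let $o_{ij}$ be the shifted times of an ordered optimal schedule. Set $x_{0j}=o_{0j}=r_j$ and $T_0=0$. Recall that $o_{i-1,j}\le o_{ij}$.

Since $T_i\le P_{i-1}+p_i$, Lemma 6(a) with $\ell=P_{i-1}$ shows, by induction on $i$, that $x_{ij}\le o_{ij}+P_i$. This proves the first claim.

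If $D^*\le L$, we show in the same way that $x_{ij}\le o_{ij}+T_i$, now with $\ell=T_{i-1}$. If $p_i\le L$, then $T_i=\ell+p_i$ and Lemma 6(a) applies. Otherwise, $T_i=\ell+L\ge\ell+D^*$ and Lemma 6(b) applies. ∎

**Corollary 9.** *With $L=(\rho_s-1)P/s$, the Threshold algorithm is $\rho_s$-competitive for maximum flow time in $s$-stage PFFBs. In particular, $\rho_1=\varphi$ and $\rho_2=\sqrt3$.*

*Proof.* The number $\lambda=(\rho_s-1)/s$ satisfies $s\lambda(1+\lambda)=1$. If $D^*\le\lambda P$, the ratio is at most $1+T_s/P\le1+s\lambda=\rho_s$. Otherwise, it is at most
$$1+\frac P{P+D^*}<1+\frac1{1+\lambda}=\rho_s. \qquad ∎$$

## 6 Optimal Online Algorithm for Two Machines with $p_1\le p_2$

In this section, $s=2$, $m_1=m_2=1$, and $p_1\le p_2$. The two-stage shops of Section 3 belong to this class.

We may assume $b_1\le b_2$, by a domination argument of the kind used by Sung et al. (2000). Indeed, any schedule stays feasible if $b_1>b_2$ and we set $x_{1j}:=x_{2j}$ for all $j$. So reducing $b_1$ to $b_2$ does not change the optimum.

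The Threshold algorithm with $L=P/2$ uses the thresholds $p_1$ and $p_1+P/2$. Theorem 8 gives it the ratio $5/3$ unless $D^*$ is small. We therefore skip the waiting at $S_2$ until the input shows that $D^*\ge p_1$.

**Definition 10.** The *Forward-then-Wait algorithm* schedules $S_1$ by the waiting rule with threshold $p_1$. If $p_1\le P/6$, let $t^*=0$. Otherwise, let $t^*$ be the first time at which the jobs released so far have optimal delay at least $p_1$, with $t^*=\infty$ if this never happens.

Before the actual time $t^*$, the batches of $S_1$ are *forwarded*: they are started at $S_2$ unchanged, in order, and as early as possible. All jobs not started at $S_2$ before $t^*$ are scheduled there by the waiting rule with threshold $T=p_1+P/2$, applied as if they were the only jobs.

The time $t^*$ can be recognized online, for example with the dynamic program of Hertrich et al. (2020). We first analyze forwarding and then show that the switch is feasible.

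**Lemma 11.** *If $D^*<p_1$ and all batches are forwarded, the maximum delay is at most $D^*+p_1$.*

*Proof.* Let $o_{ij}$ be the shifted times of an ordered optimal schedule, and let $f_k$ and $z_k$ refer to the algorithm's batches at $S_1$. By Lemma 6(b) with $\ell=0$, we have $z_k\le o_{1f_k}+p_1$, and the jobs $J_{f_k}$ lie in different optimal batches at $S_1$.

Two of these jobs cannot share an optimal batch at $S_2$, since the earlier one would have delay at least $p_1$. Hence $o_{2f_k}\ge o_{2f_{k-1}}+p_2$. The forwarded batches have shifted times $y_1=z_1$ and $y_k=\max\{z_k,y_{k-1}+p_2\}$. Induction gives $y_k\le o_{2f_k}+p_1$. ∎

**Lemma 12.** *The first batch that the waiting rule forms at $S_2$ starts neither before time $t^*$ nor before all forwarded batches are complete.*

*Proof.* This is clear if $p_1\le P/6$, so assume $p_1>P/6$. Let $J_f$ be the first job not started at $S_2$ before $t^*$. Let $y<t^*-p_1$ be the shifted time of the last forwarded batch, with $y=-\infty$ if there is none. By (2), it suffices to show
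$$\max\{t^*-p_1,\ y+p_2\}\le r_f+T. \tag{3}$$

**Case 1:** $r_f<t^*$. Let $I'$ consist of the jobs released before $t^*$. Its optimal delay is less than $p_1$. The schedule for $I'$ in which all batches are forwarded coincides with the algorithm's schedule before $t^*$. In it, the shifted time of $J_f$ at $S_2$ is therefore at least the left-hand side of (3). By Lemma 11, this time is at most $r_f+2p_1\le r_f+T$.

**Case 2:** $r_f\ge t^*$. The left-hand side of (3) is at most $r_f+p_2-p_1=r_f+P-2p_1$. This is at most $r_f+T$ because $p_1>P/6$. ∎

**Theorem 13.** *For two-stage PFBs with $p_1\le p_2$, the Forward-then-Wait algorithm is $5/3$-competitive for maximum flow time.*

*Proof.* We must show that every delay is at most $D^*+\frac23(P+D^*)$.

Lemma 11, applied to the jobs released before $t^*$, bounds the delay of each forwarded job by $D^*+p_1\le D^*+P/2$.

If there are other jobs, then $p_1\le P/6$ or $p_1\le D^*$. At $S_1$, Lemma 6(a) gives $x_{1j}\le o_{1j}+p_1$ for an ordered optimal schedule. We restrict this schedule to the jobs that are not forwarded and apply Lemma 6 at $S_2$ with $\ell=p_1$.

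**Case 1:** $D^*\ge P/2$. Since $T\le p_1+p_2$, part (a) bounds the delays by $D^*+P$. Moreover, $P\le\frac23(P+D^*)$.

**Case 2:** $D^*<P/2$. Part (b) bounds the delays by $D^*+p_1+P/2$. If $p_1\le P/6$, then $p_1+P/2\le\frac23P$. If $p_1\le D^*$, then $p_1+P/2\le D^*+P/2\le\frac23(P+D^*)$. ∎

Together with Theorem 4, this yields the following.

**Corollary 14.** *For maximum flow time in two-stage PFBs with $p_1\le p_2$, the best competitive ratio is exactly $5/3$, for both deterministic and randomized algorithms.*

## 7 Algorithms that Know the Optimum

The adversary of Theorem 4 announces the optimal value. We show that no such adversary can force a ratio above $5/3$ for two stages, or above $9/5$ for any number of stages.

For many stages, we let the whole shop follow a fixed timetable. We only prove that this timetable exists and make no claim about computing it. Let $p_{\max}=\max_ip_i$.

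**Lemma 15.** *For every PFFB and every $D\ge0$, there is a deterministic online algorithm whose maximum delay is at most $3D+2p_{\max}$ on all instances with $D^*\le D$.*

*Proof.* Call a finite or infinite nondecreasing sequence *admissible* if jobs with these release dates can be scheduled with all delays at most $D$. Translates and subsequences of admissible sequences are admissible. Let $H=D+p_{\max}$. Admissible sequences separated by gaps of at least $H$ can be concatenated, since their schedules do not overlap on any machine. Define
$$\mu=\inf\frac{e_n-e_1+H}{n},$$
where the infimum is over all finite admissible sequences $e_1,\dots,e_n$. Every instance with $D^*\le D$ then satisfies
$$r_k-r_j\ge(k-j+1)\mu-H\qquad(j\le k). \tag{4}$$

We claim that there is an infinite admissible sequence $0=e_1\le e_2\le\cdots$ with
$$e_k-e_j\le(k-j)\mu+H\qquad(j\le k). \tag{5}$$

For $\nu>\mu$, choose an admissible sequence with $e_1=0$ and $e_n+H\le n\nu$, with $n$ as small as possible. Its extension by $e_{j+n}=e_j+n\nu$ is admissible. For $k<j<k+n$, the subsequence $e_k,\dots,e_{j-1}$ has fewer than $n$ terms. Minimality gives
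$$e_j-e_k\ge e_{j-1}-e_k>(j-k)\nu-H .$$
The numbers $e_j-j\nu$ are periodic with period $n$, so any two of them differ by at most $H$. This proves (5) with $\nu$ in place of $\mu$.

Now let $\nu$ decrease to $\mu$ along a sequence, and fix a schedule with delays at most $D$ for each $\nu$. For each job, the release date and the shifted times stay bounded, and there are finitely many choices of machines. By a diagonal argument, all these data converge along a subsequence.

The machine constraints at $S_i$ say that two jobs on one machine are simultaneous or at least $p_i$ apart, and that among any $b_i+1$ such jobs, two are at least $p_i$ apart. These conditions are closed, as are the release, precedence, and delay constraints. So the limit is admissible and satisfies (5). It is unbounded, since $S_1$ can start only finitely many jobs in bounded time. This proves the claim.

The algorithm fixes a schedule for $e_1,e_2,\dots$ with delays at most $D$ and regards its jobs as *slots*. When $J_j$ is released, it takes the first unused slot $v$ with $e_v\ge r_j$ and follows that slot through the shop. Slots are thus taken in increasing order.

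Suppose $J_k$ takes slot $w$. Let $j\le k$ be minimal such that $J_j,\dots,J_k$ take consecutive slots $v,\dots,w$. If $v>1$, slot $v-1$ is unused, so $e_{v-1}<r_j$. Since $w-(v-1)=k-j+1$, inequalities (4) and (5) give
$$e_w-r_k<(e_w-e_{v-1})-(r_k-r_j)\le2H .$$
If $v=1$, then $e_1\le r_j$, and the same inequalities give $e_w-r_k\le2H-\mu\le2H$. Hence $J_k$ has delay at most $2H+D=3D+2p_{\max}$. ∎

**Theorem 16.** *If the optimal value is known in advance, there is a deterministic online algorithm for maximum flow time in $s$-stage PFFBs with competitive ratio at most $\min\{2-\frac1{s+1},\frac95\}$.*

*Proof.* The algorithm knows $D^*$. It runs either the Threshold algorithm with $L=D^*$ or the algorithm of Lemma 15 with $D=D^*$, whichever has the better guarantee. Its objective value exceeds $P+D^*$ by at most
$$E=\min\Big\{\sum_{i=1}^s\min\{D^*,p_i\},\ \ 2D^*+2p_{\max}\Big\}.$$
From $E\le sD^*$ and $E\le P$ we get $(s+1)E\le s(P+D^*)$. This is the first bound.

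For the second bound, suppose first that $D^*\ge P/4$. Then $E\le P\le\frac45(P+D^*)$. If $D^*<P/4$, we use $E\le P-p_{\max}+D^*$ and obtain
$$E\le\tfrac23(P-p_{\max}+D^*)+\tfrac13(2D^*+2p_{\max})=\tfrac23P+\tfrac43D^*\le\tfrac45(P+D^*). \qquad ∎$$

Theorems 4 and 16 imply our second tight result.

**Corollary 17.** *For maximum flow time in two-stage PFFBs with known optimal value, the best competitive ratio is exactly $5/3$. Neither randomization nor a lookahead of any fixed multiple of $P$ changes it.*

## 8 Conclusion

For makespan and total completion time, Hertrich et al. (2022) showed that adding a second stage leaves the optimal competitive ratio at $\varphi$. For maximum flow time, a second stage raises it to at least $5/3$. On the other hand, the ratio $2$ of Never-Wait is not optimal for any fixed number of stages.

Two questions remain open. The first is whether $5/3$ can be reached for all two-stage shops without knowing the optimum. If a stage has parallel machines or $p_1>p_2$, our general guarantee is only $\sqrt3$.

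The second is whether the optimal ratio keeps growing with the number of stages. Our upper bound $\rho_s$ tends to $2$, while our lower bound stays at $5/3$. By Theorem 16, any lower bound above $9/5$ would have to exploit the algorithm's uncertainty about the optimal value.
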